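\documentclass[11pt]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{Dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}

\title{On the Optimal Dependence of Matrix-Vector Complexity on LP Sharpness for Linear Programs with Unique Optima}
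\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order methods for linear programming (LP) access the constraint matrix through matrix-vector products. For LPs with unique primal and dual optima, Xiong and Freund bounded the iteration count of restarted PDHG by $O(\kappa\sqrt n\,D/\mu^2)$ times a logarithmic factor. Here $n$ is the number of variables, $\kappa$ the condition number of the matrix, $\mu$ the LP sharpness, and $D$ the relative distance to the optima. We determine the best bound that any matrix-vector method can have in these parameters. Let $K=D/\mu$. In exact arithmetic, when $n$, $\kappa$, $D$, $1/\mu$ and $1/\eps$ exceed absolute constants, the worst-case number of products that deterministic methods need to reach relative error $\eps$ on such LPs is
\[
\Theta\Big(\min\Big\{n,\ K^2,\ \kappa K\sqrt{\ln(1/\eps)}\Big\}\Big).
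\]
The same holds for randomized methods when $\eps\le 1/K$. Thus the optimal rate under LP sharpness and uniqueness is superlinear. The reason is that sharpness bounds the Frobenius norm of the optimal simplex tableau.
\end{abstract}

\section{Introduction}

We consider linear programs in standard form,
\begin{equation}\label{lp}
\min_{x\in\R^n}\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0,
\end{equation}
with $A\in\R^{m\times n}$. Let $V_p:=\{x:Ax=b\}$ and $V_d:=c+\operatorname{Im}(A^\top)$, and let $q$ be the least-norm point of $V_p$. In the symmetric form of Todd and Ye \cite{TY}, the primal and dual problems are
\[
\text{(P)}\quad \min\{c^\top x: x\in\calF_p:=V_p\cap\R^n_+\},\qquad
\text{(D)}\quad \max\{-q^\top s: s\in\calF_d:=V_d\cap\R^n_+\}.
\]
We work throughout under the following assumption.

\begin{assumption}\label{ass}
The matrix $A$ has full row rank, $0<m<n$, and $Ac=0$. Problems (P) and (D) have unique optimal solutions $x^\star$ and $s^\star$.
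\end{assumption}

Xiong and Freund \cite{XFb} analyzed the restarted primal-dual hybrid gradient method (PDHG) using two condition measures, LP sharpness and the Limiting Error Ratio. In \cite{XFa} they eliminated the second measure when the optima are unique. Their resulting bound is $O(\kappa\sqrt n\,D/\mu^2)$ times a logarithm, where $\kappa$ bounds the condition number of $A$, $\mu$ is a lower bound on both LP sharpness values, and $D$ bounds both relative distances to optima. We ask how far a bound in these parameters can be improved by any method that accesses $A$ through matrix-vector products. With $K:=D/\mu$, under Assumption \ref{ass} and in the parameter range of Theorem \ref{main}, we prove the following.
\begin{enumerate}
\item Every deterministic method needs $\Omega(\min\{n,K^2,\kappa K\sqrt{\ln(1/\eps)}\})$ products in the worst case to reach relative error $\eps$. So does every randomized method if $\eps\le1/K$. No linear-span assumption is made, and $\kappa$, $\mu$ and $D$ may be prescribed independently.
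\item This bound is attained up to an absolute constant. A PDHG phase followed by conjugate gradients uses $O(\kappa K\sqrt{\ln(1/\eps)})$ products, and $\min\{n,K^2\}$ products suffice to read all of $A$.
\end{enumerate}

The closest earlier upper bound is due to Xiong \cite{X}. In our parameters it gives $O(\kappa\sqrt n\,K)$ times a logarithm for restarted PDHG; see Section \ref{sec:impl}. The division into a basis identification stage and a local stage appears in \cite{LYa,LYb,X}. On the lower-bound side, Applegate et al.\ \cite{AHLL} show that restarts give the optimal linear rate among span-respecting methods on bilinear problems, in terms of the sharpness of the normalized duality gap. For linear systems with condition number $\kappa$, the bound $\Omega(\kappa\ln(1/\eps))$ is classical for deterministic methods \cite{NY}. It was recently proved for randomized methods \cite{DEM,Sh}, in dimension at least quadratic in the number of products. Randomized bounds in nearly linear dimension, without the factor $\ln(1/\eps)$, are in \cite{BHSW,WF}. These results do not settle our question. LP sharpness limits the dimension, constrains every row and column of the optimal tableau, and is not invariant under rotations.

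\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\dist$ for Euclidean distance. The all-ones vector is $\one$, the coordinate vectors are $e_i$, and $G^\dagger$ is the pseudoinverse of $G$. Rows and columns of a matrix $M$ are $M_{i\cdot}$ and $M_{\cdot j}$. The symbols $O,\Omega,\Theta$ hide only absolute constants.

\paragraph{Organization.}
Section \ref{sec:meas} defines the condition measures and the model. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:impl} compares it with the known bounds for restarted PDHG.

\section{Condition Measures and the Computational Model}\label{sec:meas}

\begin{definition}[LP sharpness and relative distance to optima \cite{XFb,XFa}]
Under Assumption \ref{ass}, the primal and dual LP sharpness are
\[
\mu_p:=\inf_{x\in\calF_p\setminus\{x^\star\}}\frac{c^\top(x-x^\star)}{\|c\|\,\|x-x^\star\|},\qquad
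\mu_d:=\inf_{s\in\calF_d\setminus\{s^\star\}}\frac{q^\top(s-s^\star)}{\|q\|\,\|s-s^\star\|}.
\]
The relative distances to optima are $D_p:=\|x^\star\|/\|q\|$ and $D_d:=\|s^\star\|/\|c\|$.
\end{definition}

\begin{definition}[Problem class and methods]
The class $\calC=\calC(\bar n,\kappa,\mu,D)$ consists of the instances of \eqref{lp} that satisfy Assumption \ref{ass}, have $n\le\bar n$, have all singular values of $A$ in $[1/\kappa,1]$, and have $\mu_p,\mu_d\ge\mu$ and $D_p,D_d\le D$. We put $K:=D/\mu$.

A \emph{method} receives $b$, $c$, $\eps$ and the parameters of the class. It adaptively requests \emph{products} $Ax$ or $A^\top y$ with vectors of its choice. All other computation is exact and free. It \emph{solves $\calC$ to accuracy $\eps$ with $T$ products} if, on every instance in $\calC$, it uses at most $T$ products and returns $(x,s)$ with
\[
\|x-x^\star\|\le\eps\|x^\star\|,\qquad \|s-s^\star\|\le\eps\|s^\star\|.
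\]
A randomized method must meet these inequalities with probability at least $2/3$.
\end{definition}

By strict complementarity, the supports $\calB$ of $x^\star$ and $\calN$ of $s^\star$ partition the indices. The matrix $B:=A_\calB$ is square and invertible, because a nonzero null vector of $B$ or $B^\top$ would produce a second primal or dual optimum. With $M:=B^{-1}A_\calN$ we have
\begin{equation}\label{tab}
V_p=\{x:x_\calB+Mx_\calN=x^\star_\calB\},\qquad V_d=\{s:s_\calN-M^\top s_\calB=s^\star_\calN\}.
\end{equation}
The following formulas are known, and we include the short proof.

\begin{lemma}[see Section 5 of \cite{XFb} and Section 5 of \cite{X}]\label{formula}
Under Assumption \ref{ass},
\[
\mu_p\|c\|=\min_{j\in\calN}\frac{s_j^\star}{\sqrt{1+\|M_{\cdot j}\|^2}},\qquad
\mu_d\|q\|=\min_{i\in\calB}\frac{x_i^\star}{\sqrt{1+\|M_{i\cdot}\|^2}}.
\]
\end{lemma}

\begin{proof}
For $x\in\calF_p$ we have $x-x^\star=\sum_{j\in\calN}x_j(-M_{\cdot j},e_j)$ and $c^\top(x-x^\star)=\sum_{j\in\calN}s_j^\star x_j$. The triangle inequality gives ``$\ge$'' in the first formula. A short step from $x^\star$ along the minimizing direction $(-M_{\cdot j},e_j)$ is feasible and gives equality. The second formula is symmetric.
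\end{proof}

The second formula bounds every row of the tableau $B^{-1}A$. Summing over the rows gives, for each instance in $\calC$,
\begin{equation}\label{frob}
m\ \le\ \|B^{-1}A\|_F^2=\sum_{i\in\calB}\big(1+\|M_{i\cdot}\|^2\big)\ \le\ \frac{\|x^\star\|^2}{\mu_d^2\|q\|^2}\ \le\ K^2 .
\end{equation}

\begin{remark}
The primal Limiting Error Ratio is the limit superior of $\dist(x,\calF_p)/\dist(x,\R^n_+)$ as $x\to x^\star$ in $V_p\setminus\calF_p$. Replacing $x_\calN$ by its positive part in \eqref{tab} shows that it is at most $\|B^{-1}A\|$. Bounding it therefore requires only the largest singular value of the tableau. Inequality \eqref{frob} also says that few singular values can be large, and this is the source of the factor $\sqrt{\ln(1/\eps)}$.
\end{remark}

\section{Matrix-Vector Complexity in Terms of LP Sharpness}\label{sec:main}

\begin{theorem}\label{main}
There are absolute constants $C_0,C_1\ge1$ with the following property. Let $\kappa\ge2$, $D\ge2$, $0<\mu\le1/10$, $0<\eps\le10^{-4}$ and $\min\{\bar n,K\}\ge C_0$, and define
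\[
\calT:=\min\Big\{\bar n,\ K^2,\ \kappa K\sqrt{\ln(1/\eps)}\Big\}.
\]
\begin{enumerate}
\item[(a)] Some deterministic method solves $\calC(\bar n,\kappa,\mu,D)$ to accuracy $\eps$ with $C_1\calT$ products.
\item[(b)] No deterministic method does so with fewer than $\calT/C_1$ products.
\item[(c)] If also $\eps\le1/K$, no randomized method does so with fewer than $\calT/C_1$ products.
\end{enumerate}
\end{theorem}

Sharpness and distance to optima thus matter only through their ratio $K$, and the dimension acts only as a cap. Below the caps, the theorem can be read as a convergence rate.

\begin{corollary}
Let $\bar n,\kappa,\mu,D$ be as in Theorem \ref{main}, and let $4C_1\kappa K\le T<\min\{\bar n,K^2\}/C_1$. The best accuracy that deterministic methods can guarantee on $\calC$ with $T$ products is
\[
\exp\Big(-\Theta\big(T^2/(\kappa K)^2\big)\Big).
\]
\end{corollary}

\begin{proof}
Apply (a) with $\sqrt{\ln(1/\eps)}=T/(C_1\kappa K)$ and (b) with $\sqrt{\ln(1/\eps)}=2C_1T/(\kappa K)$.
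\end{proof}

We prove (a) in Section \ref{sec:upper}. Section \ref{sec:embed} embeds a family of linear systems in $\calC$. Sections \ref{sec:det} and \ref{sec:rand} show that these systems are hard, and Section \ref{sec:finish} deduces (b) and (c).

\subsection{The upper bound}\label{sec:upper}

We need two lemmas. The first is a primal-dual form of the relation between sharpness and stability under perturbation in \cite{XFb,X}.

\begin{lemma}\label{ident}
Under Assumption \ref{ass}, let $x,s\ge0$ satisfy $x^\top s=0$, $\dist(x,V_p)<\mu_d\|q\|$ and $\dist(s,V_d)<\mu_p\|c\|$. Then the support of $x$ is $\calB$.
\end{lemma}

\begin{proof}
Put $\bar x:=x_\calB+Mx_\calN$ and $\bar s:=s_\calN-M^\top s_\calB$. As a function of $x$, the entry $\bar x_i$ has Lipschitz constant $\sqrt{1+\|M_{i\cdot}\|^2}$ and equals $x_i^\star$ on $V_p$. Lemma \ref{formula} gives $\bar x>0$, and likewise $\bar s>0$. Since $0=x^\top s=\bar x^\top s_\calB+\bar s^\top x_\calN$, we obtain $x_\calN=0$ and $x_\calB=\bar x>0$.
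\end{proof}

The second lemma removes small singular values one at a time with Chebyshev factors, in the manner of Axelsson and Lindskog \cite{AL}.

\begin{lemma}\label{cg}
Let $\|B\|\le1$, $\|B^{-1}\|_F\le F$ and $0<\eps<1$. Run conjugate gradients on $BB^\top u=r$ from $u=0$. After at most $3F\sqrt{\ln(2/\eps)}+1$ iterations, $\|B^\top u-B^{-1}r\|\le\eps\|B^{-1}r\|$.
\end{lemma}

\begin{proof}
After $j$ iterations the error is the minimum of $\|\varphi(B^\top B)B^{-1}r\|$ over polynomials $\varphi$ of degree at most $j$ with $\varphi(0)=1$ \cite{Gr}. We construct such a $\varphi$ with $|\varphi(\lambda^2)|\le\eps$ at every singular value $\lambda$ of $B$. Put $L:=\ln(2/\eps)$ and $a:=\sqrt L/F$, and let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$.

For each singular value $\lambda\le a$, set $j:=\lceil\pi/(4\lambda)\rceil\le2/\lambda$ and
\[
\varphi_\lambda(t):=\mathrm{Ch}_j\Big(1-\frac{2t}{\lambda^2}\sin^2\frac{\pi}{4j}\Big).
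\]
Then $\varphi_\lambda(0)=1$ and $\varphi_\lambda(\lambda^2)=0$. Also $|\varphi_\lambda|\le1$ on $[0,1]$, because $\sin(\pi/(4j))\le\lambda$. The product of these factors has degree at most $\sum_{\lambda\le a}2/\lambda\le2aF^2=2F\sqrt L$.

If $a\ge1$, this product is the required $\varphi$. Otherwise multiply it by the Chebyshev polynomial of degree $j'=\lceil L/(2a)\rceil\le F\sqrt L/2+1$ for the interval $[a^2,1]$, normalized to equal $1$ at $0$. On that interval its modulus is at most $2((1-a)/(1+a))^{j'}\le2e^{-2aj'}\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
The $m$ products $A^\top e_i$ reveal $A$, and $m\le\min\{\bar n,K^2\}$ by \eqref{frob}. It remains to attain the third term of $\calT$.

\emph{Preconditioning.} Jackson's theorem \cite{Ri} states that a $\kappa$-Lipschitz function on $[-1,1]$ is uniformly within $O(\kappa/j)$ of a polynomial of degree $j$. Apply it to $\frac34\max\{-1,\min\{1,\kappa t\}\}$ and take the odd part. This gives a polynomial $t\psi(t^2)$ of degree $O(\kappa)$ with values in $[1/2,1]$ on $[1/\kappa,1]$. Multiply $A$ and $b$ on the left by $\psi(AA^\top)$. This preserves $V_p$ and $V_d$, and a product with the new matrix costs $O(\kappa)$ original products.

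We may therefore assume that the singular values of $A$ lie in $[1/2,1]$, and must use $O(K\sqrt{\ln(1/\eps)})$ products. Positive scaling of $b$ and $c$ preserves the condition measures and relative errors, so let $\|b\|=\|c\|=1$. Then $1\le\|q\|\le2$ and $\|x^\star\|\le2D$. Write $s^\star=c-A^\top y^\star$. Since $Ac=0$, we have $\|y^\star\|\le2\|A^\top y^\star\|\le2\|s^\star\|\le2D$.

\emph{Finding the basis.} Let $\Psi(x,y)=(x^+,y^+)$ be the PDHG step \cite{CP}
\[
x^+=\max\{0,\ x-\tfrac12(c-A^\top y)\},\qquad y^+=y+\tfrac12\big(b-A(2x^+-x)\big).
\]
It fixes $z^\star=(x^\star,y^\star)$. Let $P=\left(\begin{smallmatrix}2I&A^\top\\A&2I\end{smallmatrix}\right)$, so that $I\preceq P\preceq3I$. The map $\Psi$ is the resolvent of the monotone saddle-point operator of \eqref{lp} in the metric $P$ \cite{HY}, and hence is nonexpansive in $\|z\|_P=(z^\top Pz)^{1/2}$.

Following \cite{LYb}, we use the Halpern iteration $z^0=0$, $z^{t+1}=\frac{t+1}{t+2}\Psi(z^t)$. For any nonexpansive map on a Hilbert space, this iteration has $\|z^t-\Psi(z^t)\|_P\le2\|z^\star\|_P/(t+1)$ \cite[Theorem 2.1]{Li}. Here $\|z^\star\|_P\le\sqrt{24}\,D$, so at $t=\lceil60K\rceil$ we have $\Delta:=\|z^t-\Psi(z^t)\|<\mu/6$.

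Write $z^t=(x,y)$ and put $s:=c-A^\top y+2(x^+-x)$. By the definition of $x^+$, we have $s\ge0$ and $s^\top x^+=0$. Moreover $\dist(s,V_d)\le2\Delta$. From $b-Ax^+=2(y^+-y)+A(x^+-x)$ we get $\dist(x^+,V_p)\le2\|b-Ax^+\|\le6\Delta$. By Lemma \ref{ident}, the support of $x^+$ is $\calB$.

\emph{Solving on the basis.} By \eqref{frob}, $\|B^{-1}\|_F\le\|B^{-1}A\|_F\|A^\dagger\|\le2K$. Use Lemma \ref{cg} to solve $Bx_\calB=b$ and $B^\top y=c_\calB$ to relative error $\eps/2$, with $O(K\sqrt{\ln(1/\eps)})$ products. Return $x=(x_\calB,0)$ and $s=c-A^\top y$. Then $x$ is accurate enough, and $\|s-s^\star\|\le\frac\eps2\|y^\star\|\le\eps\|s^\star\|$.
\end{proof}

\subsection{Embedding linear systems in sharp linear programs}\label{sec:embed}

\begin{definition}
A nonsingular system $Hz=g$ in $\R^k$ is \emph{$R$-flat} if $\|H\|\le1/2$, every row and column of $H^{-1}$ has norm at most $R$, and $z^\star:=H^{-1}g\in[1,3]^k$. To \emph{solve it to accuracy $\eps$} is to find $z$ with $\|z-z^\star\|\le5\eps\sqrt k$, given $g$ and products with $H$ and $H^\top$.
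\end{definition}

\begin{proposition}\label{embed}
Let $\kappa,D\ge2$ and $0<\mu\le1/10$. Suppose that $3k+3\le\bar n$ and
\[
\Lambda:=\sqrt k\,(1+R/\kappa)\le K/24 .
\]
A deterministic or randomized method that solves $\calC$ to accuracy $\eps$ with $T$ products yields a method of the same kind that solves all $R$-flat systems in $\R^k$ to accuracy $\eps$ with $T$ products.
\end{proposition}

\begin{proof}
We use an $\ell_1$ regression problem, with one extra row and one extra pair of columns that make $D_p$ and $D_d$ comparable to $D$. Put $\beta:=D/2\ge1$, $\omega:=(1+\beta^2)^{-1/2}$, $h:=3\sqrt k$, and
\[
E:=\Big[\frac{I}{\sqrt2\,\kappa},\ \frac{\beta g}{h}\Big]\in\R^{k\times(k+1)},\qquad
f:=\frac12\Big(\frac{\one}{\sqrt k},\,1\Big)\in\R^{k+1},\qquad
Q:=\Big(I+\frac{2\beta^2}{h^2}gg^\top\Big)^{-1/2}.
\]
Note that $\|f\|^2=1/2$, $\|z^\star\|\le h$ and $\beta\le1/\omega\le\sqrt2\beta$. The variables are $x=(z,w,u,v)\in\R^k\times\R\times\R^{k+1}\times\R^{k+1}$, and the data are
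\[
A=\begin{pmatrix}QH&0&QE&-QE\\0&\omega&-\omega\beta f^\top&-\omega\beta f^\top\end{pmatrix},\qquad
b=\begin{pmatrix}Qg\\\omega h\end{pmatrix},\qquad c=\omega^2(0,\beta,f,f).
\]
Everything except $H$ is computable from $g$. A product with $A$ or $A^\top$ thus costs one product with $H$ or $H^\top$. We check that the instance lies in $\calC$.

\emph{Singular values.} The last row of $A$ is a unit vector orthogonal to the other rows. The Gram matrix of the other rows is $Q(HH^\top+\kappa^{-2}I+2\beta^2gg^\top/h^2)Q$. Since $\kappa^{-2}I\preceq HH^\top+\kappa^{-2}I\preceq I$, the middle factor lies between $\kappa^{-2}Q^{-2}$ and $Q^{-2}$. So the singular values of $A$ lie in $[1/\kappa,1]$.

\emph{Optimal solutions.} Direct multiplication gives $Ac=0$. Put $x^\star:=(z^\star,h,0,0)$ and $s^\star:=(0,0,f,f)$. Then $Ax^\star=b$, and $c-s^\star$ is $\omega\beta$ times the last row of $A$. The two vectors are feasible and strictly complementary, and the columns of $(z,w)$ form an invertible matrix. Hence they are the unique optima.

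\emph{Distances.} We have $\|s^\star\|=1$ and $\|c\|=\omega$, so $D_d\le\sqrt2\beta\le D$. The last row gives $\|q\|\ge\omega h$. Since $\|x^\star\|\le\sqrt2h$, we get $D_p\le2\beta=D$. In the other direction, the point with $z=0$, $w=0$, $u=\frac h\beta(\frac12e_{k+1}-f)$ and $v=\frac h\beta(-\frac12e_{k+1}-f)$ lies in $V_p$. Hence $\|q\|\le2h/\beta$.

\emph{Sharpness.} Here
\[
M=\begin{pmatrix}H^{-1}E&-H^{-1}E\\-\beta f^\top&-\beta f^\top\end{pmatrix},\qquad
H^{-1}E=\Big[\frac{H^{-1}}{\sqrt2\,\kappa},\ \frac{\beta z^\star}{h}\Big].
\]
The ratio $\sqrt{1+\|M_{\cdot j}\|^2}/s^\star_j$ is at most $2\Lambda+\beta$ for the first $k$ coordinates of $u$ and of $v$. For their last coordinates it is at most $2(1+\beta)+\beta\le5\beta$. Every ratio $\sqrt{1+\|M_{i\cdot}\|^2}/x_i^\star$ is at most $1+R/\kappa+\sqrt2\beta/h$. By Lemma \ref{formula},
\[
\frac1{\mu_p}\le\frac{2\Lambda+5\beta}{\beta}=\frac{4\Lambda}D+5,\qquad
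\frac1{\mu_d}\le\frac{2h}\beta\Big(1+\frac R\kappa+\frac{\sqrt2\beta}h\Big)\le\frac{12\Lambda}D+3 .
\]
Both are at most $1/\mu$, because $12\Lambda/D\le1/(2\mu)$ and $5\le1/(2\mu)$.

Finally, $\|x-x^\star\|\le\eps\|x^\star\|$ implies $\|z-z^\star\|\le\sqrt2h\eps\le5\eps\sqrt k$.
\end{proof}

In the rest of Section \ref{sec:main}, $0<\eps\le10^{-4}$, $N$ is a positive multiple of $4$, and
\[
\ell:=\min\{\lfloor\ln(1/\eps)\rfloor,\ N/4\}.
\]

\subsection{Flat systems are hard for deterministic methods}\label{sec:det}

We use a resisting oracle \cite{NY}. An arbitrary resisting rotation could concentrate $H^{-1}$ in a few rows and so destroy sharpness. To prevent this, we choose each new direction with small entries, by a vertex argument in the style of Beck and Fiala \cite{BF}. We also stop using a coordinate once it carries too much weight.

\begin{proposition}\label{det}
Let $k=8N$ and $R=12\sqrt{N/\ell}$. A deterministic method that solves all $R$-flat systems in $\R^k$ to accuracy $\eps$ needs at least $N/2$ products.
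\end{proposition}

\begin{proof}
Put $\rho:=e^{-\ell/N}$ and $J:=I-\rho\sum_{j<N}e_{j+1}e_j^\top\in\R^{N\times N}$. The matrix $J^{-1}$ is lower triangular with entries $\rho^{i-j}$. Let $\xi:=J^{-1}e_1$ and $F:=\|J^{-1}\|_F$. Then $F^2\le N/(1-\rho^2)\le N^2/\ell$.

We will choose $V=[v_1,\dots,v_N]$ with orthonormal columns orthogonal to $\one$. With $\alpha:=\sqrt k/(7\|\xi\|)$, the system is
\[
H:=\frac14\Big(I-\rho\sum_{j<N}v_{j+1}v_j^\top\Big),\qquad g:=\frac12\one+\frac\alpha4v_1 .
\]
Thus $\|H\|\le1/2$, and
\begin{equation}\label{inv}
H^{-1}=4(VJ^{-1}V^\top+I-VV^\top),\qquad z^\star=2\cdot\one+\alpha V\xi .
\end{equation}
Suppose the method uses fewer than $N/2$ products. Let $x_1,x_2,\dots$ list its query vectors, then its output $z$, and then zeros. We choose $v_1$ at the start. After seeing $x_t$, we choose $v_{t+1}$ orthogonal to $x_1,\dots,x_t$. Then $Hx_t$ and $H^\top x_t$ depend only on $v_1,\dots,v_{t+1}$, so every query can be answered consistently with the final $H$.

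\emph{Choice of the columns.} Define
\[
a_j:=\Big(\frac{J^{-\top}e_j}F,\ \frac{J^{-1}e_j}F,\ \frac{\xi_j}{\|\xi\|}\Big)\in\R^{2N+1},\qquad
Y_t(i):=\sum_{j\le t}(v_j)_i\,a_j\quad(1\le i\le k).
\]
We have $\sum_j\|a_j\|^2=3$, so orthonormality gives $\sum_i\|Y_t(i)\|^2\le3$. Call coordinate $i$ \emph{frozen} at time $t$ if $\|Y_t(i)\|>4/\sqrt k$. At most $3k/16$ coordinates are frozen.

For $0\le t<N$, consider the vectors that vanish on the frozen coordinates and are orthogonal to $\one,v_1,\dots,v_t,x_1,\dots,x_t$. They form a subspace of dimension at least $k-3k/16-2N\ge k/2$. A vertex of its intersection with $[-1,1]^k$ has at least $k/2$ entries equal to $\pm1$. Normalize such a vertex to obtain $v_{t+1}$, whose entries have modulus at most $\sqrt{2/k}$.

At this step $Y_t(i)$ does not change if $i$ is frozen, and changes by at most $\sqrt{6/k}$ otherwise. By induction, $\|Y_N(i)\|\le7/\sqrt k$ for all $i$. Now
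\[
Y_N(i)=\Big(\frac{J^{-\top}V^\top e_i}F,\ \frac{J^{-1}V^\top e_i}F,\ \frac{(V\xi)_i}{\|\xi\|}\Big).
\]
By \eqref{inv}, it follows that $z^\star\in[1,3]^k$, and that the rows and columns of $H^{-1}$ have norm at most $4(7F/\sqrt k+1)\le12\sqrt{N/\ell}$. So the system is $R$-flat.

\emph{The error.} Each $v_j$ with $j>N/2$ is orthogonal to both $z$ and $\one$. Since $\rho^N=e^{-\ell}\ge\eps$,
\[
\|z-z^\star\|^2\ge\alpha^2\sum_{j>N/2}\xi_j^2=\frac k{49}\cdot\frac{\rho^N}{1+\rho^N}\ge\frac{k\eps}{98}>25\eps^2k .
\]
The method therefore fails on this system.
\end{proof}

\subsection{Flat systems are hard for randomized methods}\label{sec:rand}

\begin{proposition}\label{rand}
There are absolute constants $C_2\ge12$ and $N_0$ such that the following holds. Let $N\ge N_0$, $\eps\le(8N)^{-1/2}$, $k=2N+\ell$ and $R=C_2\sqrt{N/\ell}$. A randomized method that solves each $R$-flat system in $\R^k$ to accuracy $\eps$ with probability at least $2/3$ needs at least $N/100$ products.
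\end{proposition}

We first prove a lemma on Gaussian systems. It uses the hidden random matrix technique of \cite{BHSW}. We compare a matrix with $\ell$ extra columns to one with $\ell$ missing columns, for which a small residual is very unlikely to exist.

\begin{lemma}\label{gauss}
Suppose $3\le\ell\le N/4$, and let $G\in\R^{N\times(N+\ell)}$ have independent standard Gaussian entries. If a randomized method makes fewer than $N/4$ products with $G$ or $G^\top$ and returns $\zeta$, then
\[
\mathbb P\big(\|G\zeta-e_1\|\le e^{-2\ell}/\sqrt N\big)\le e^{-\ell^2/2}.
\]
\end{lemma}

\begin{proof}
Condition on the method's random seed. Call a query to $G$ a right query and a query to $G^\top$ a left query. We may assume that there are exactly $N/4$ queries, that those on each side are orthonormal, and that $\zeta$ lies in the span of the right queries. Then $G\zeta$ is a known combination of the answers. So the event $\calE$ in the lemma is determined by the transcript of queries and answers.

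\emph{Two oracles.} For $\nu\in\{N-\ell,N+\ell\}$, we answer the queries using a standard Gaussian matrix $G_\nu\in\R^{N\times\nu}$. Let $X\subset\R^{N+\ell}$ and $Y\subset\R^N$ be the spans of the past right and left queries. Let $S$ be the span of $X$ and the past left answers. The oracle maintains a linear isometry $\phi:S\to\R^\nu$.
\begin{itemize}
\item On a right query $x$, it extends $\phi$ isometrically to $S+\R x$ by a fixed rule, and answers $G_\nu\phi(x)$.
\item On a left query $y$, it writes $G_\nu^\top y=\phi(a)+r$ with $a\in S$ and $r\perp\phi(S)$. It draws a fresh uniform unit vector $w\in S^\perp$, sets $\phi(w):=r/\|r\|$, and answers $a+\|r\|w$.
\end{itemize}
These steps are almost surely well defined, since $\dim S\le N/4<\nu$.

The transcript and $\phi$ reveal only the action of $G_\nu$ on $\phi(X)$ and of $G_\nu^\top$ on $Y$. By induction and rotational invariance, the block of $G_\nu$ from $\phi(X)^\perp$ to $Y^\perp$ is conditionally standard Gaussian. Hence the next answer has the following conditional law.
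\begin{itemize}
\item For a right query $x$, its inner product with a past left query is the inner product of $x$ with that query's answer. Its component in $Y^\perp$ is standard Gaussian.
\item For a left query, its component in $X$ is determined in the same way. Its component in $S\cap X^\perp$ is standard Gaussian. Its component in $S^\perp$ is independent of that one and rotationally invariant, with squared length $\|r\|^2\sim\chi^2_{\nu-\dim S}$.
\end{itemize}
These laws depend on the past only through the transcript. For $\nu=N+\ell$ they are the laws of the true answers from $G$. Denote the transcript distributions for $\nu=N\pm\ell$ by $\mathbb P_\pm$.

\emph{Change of measure.} The two laws differ only in the $\chi^2$ variables. So $Z:=d\mathbb P_+/d\mathbb P_-$ is a product with one factor for each left query. That factor is $\|r\|^{2\ell}/\mathbb E[(\chi_j^2)^\ell]$, where $j=N-\ell-\dim S\ge N/2$. Under $\mathbb P_-$ its conditional second moment is
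\[
\frac{\mathbb E[(\chi^2_j)^{2\ell}]}{(\mathbb E[(\chi^2_j)^{\ell}])^2}=\prod_{i=0}^{\ell-1}\frac{j+2\ell+2i}{j+2i}\le e^{4\ell^2/N}.
\]
There are at most $N/4$ factors, so $\mathbb E_-Z^2\le e^{\ell^2}$.

Under $\mathbb P_-$, all right answers lie in the range of $G_{N-\ell}$. The orthogonal complement of this range is a uniformly random $\ell$-dimensional subspace. For $0<t<1$, the projection of $e_1$ onto such a subspace has squared norm at most $t\ell/N$ with probability at most $(et)^{\ell/2}$ \cite[Lemma 2.2]{DG}. Taking $t=e^{-4\ell}/\ell$ gives $\mathbb P_-(\calE)\le e^{-2\ell^2}$. By the Cauchy--Schwarz inequality,
\[
\mathbb P_+(\calE)\le\big(\mathbb E_-Z^2\cdot\mathbb P_-(\calE)\big)^{1/2}\le e^{-\ell^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{rand}]
Suppose the method uses $T$ products. On inputs that are not flat, we stop it after $T$ products. For $N_0$ large, the hypothesis on $\eps$ gives $\ell\ge\max\{9,\frac13\ln k\}$. We use the method to solve the system in Lemma \ref{gauss}.

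\emph{A square system.} By \cite[Propositions 10.1 and 10.2]{HMT},
\[
\mathbb E\|G\|\le\sqrt N+\sqrt{N+\ell},\qquad \mathbb E\|G^\dagger\|\le\frac{e\sqrt{N+\ell}}{\ell},\qquad \mathbb E\|G^\dagger\|_F^2=\frac N{\ell-1}.
\]
By Markov's inequality, with probability at least $1/2$ the matrix $G$ has full row rank and satisfies
\[
\|G\|\le20\sqrt N,\qquad\|G^\dagger\|\le20\sqrt N/\ell,\qquad\|G^\dagger\|_F\le20\sqrt{N/\ell}.
\]
Fix such a $G$. Put $\gamma:=\ell/\sqrt N$, and let $\Pi$ be the rank-$\ell$ orthogonal projector onto the null space of $G$. Define the symmetric $k\times k$ matrix
\[
W:=\frac1{42\sqrt N}\begin{pmatrix}\gamma I&G^\top\\G&0\end{pmatrix},\qquad\text{so that}\qquad
W^{-1}=42\sqrt N\begin{pmatrix}\gamma^{-1}\Pi&G^\dagger\\(G^\dagger)^\top&-\gamma(G^\dagger)^\top G^\dagger\end{pmatrix}.
\]
Bounding each block gives
\[
\|W\|\le1/2,\qquad\|W^{-1}\|=O(N/\ell),\qquad\|W^{-1}\|_F=O(N/\sqrt\ell).
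\]
Let $r:=(0,e_1)/(42\sqrt N)$ and $\xi^\star:=W^{-1}r$. The first block $\zeta^\star$ of $\xi^\star$ satisfies $G\zeta^\star=e_1$. Also $\|\xi^\star\|=O(\sqrt N)$, so $\|\xi^\star\|\le N$ for $N_0$ large.

\emph{One round of iterative refinement.} Suppose we hold $\xi$ and $\Delta>0$ with $\|\xi-\xi^\star\|\le\Delta$. Put $t:=3\sqrt{(\ln k)/k}$. Draw independent uniformly random orthogonal matrices $U,V$, and set
\[
H:=UWV,\qquad g:=2H\one+\frac{U(r-W\xi)}{t\Delta},\qquad\text{so that}\qquad z^\star=2\cdot\one+\frac{V^\top(\xi^\star-\xi)}{t\Delta}.
\]
A $1$-Lipschitz function of a uniform unit vector in $\R^k$ exceeds its mean by more than $t$ with probability at most $e^{-(k-2)t^2/2}\le k^{-2}$ \cite{Le}. Apply this, after scaling, to the $4k$ quantities
\[
\pm\langle Ve_i,\xi^\star-\xi\rangle,\qquad\|W^{-1}Ve_i\|,\qquad\|W^{-1}U^\top e_i\|.
\]
The last two are the row and column norms of $H^{-1}$. Hence with probability at least $1-4/k$, we have $z^\star\in[1,3]^k$ and all these norms are at most
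\[
\|W^{-1}\|_F/\sqrt k+t\|W^{-1}\|\le C_2\sqrt{N/\ell}.
\]
The last inequality uses $\ln k\le3\ell$ and fixes $C_2$. In this event the system $Hz=g$ is $R$-flat.

Run the method on this system. With probability at least $\frac23(1-4/k)\ge\frac12$, it returns $z$ with $\|z-z^\star\|\le5\eps\sqrt k$. Then $\xi':=\xi+t\Delta V(z-2\cdot\one)$ satisfies
\[
\|\xi'-\xi^\star\|\le15\eps\sqrt{\ln k}\,\Delta\le\sqrt\eps\,\Delta,
\]
because $\eps\le k^{-1/2}$ and $k$ is large. The round uses $T+2$ products with $W$, and hence $2(T+2)$ products with $G$ or $G^\top$.

\emph{Twelve rounds.} Start from $\xi=0$ and $\Delta=N$. Perform twelve rounds with fresh randomness, multiplying $\Delta$ by $\sqrt\eps$ after each. With probability at least $2^{-13}$, including the choice of $G$, we obtain $\|\xi-\xi^\star\|\le\eps^6N$. Since $\eps^4\le1/(64N^2)$, the first block $\zeta$ of $\xi$ then satisfies
\[
\|G\zeta-e_1\|\le20N^{3/2}\eps^6\le\eps^2/\sqrt N\le e^{-2\ell}/\sqrt N .
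\]
As $2^{-13}>e^{-\ell^2/2}$, Lemma \ref{gauss} forces $24(T+2)\ge N/4$. For $N_0$ large this gives $T\ge N/100$.
\end{proof}

\subsection{Proof of the lower bounds}\label{sec:finish}

\begin{proof}[Proof of Theorem \ref{main}(b) and (c)]
Let $N:=4\lfloor\delta\calT\rfloor$, where $\delta\in(0,1)$ is a small absolute constant. Once $\delta$ is fixed, a large $C_0$ ensures $N\ge\max\{N_0,2\delta\calT\}$, because $\calT\ge\min\{\bar n,K\}$.

In both Propositions \ref{det} and \ref{rand} we have $k\le8N$ and $R\le C_2\sqrt{N/\ell}$. Also, either $\ell=N/4$ or $\ell\ge\frac12\ln(1/\eps)$. Therefore
\[
\Lambda=O\Big(\sqrt N+\frac N{\kappa\sqrt\ell}\Big)=O\Big(\sqrt N+\frac N{\kappa\sqrt{\ln(1/\eps)}}\Big)=O(\sqrt\delta\,K).
\]
Choose $\delta$ so that $\Lambda\le K/24$, $3k+3\le27N\le\bar n$ and $8N\le K^2$. Propositions \ref{embed} and \ref{det} then give (b). If $\eps\le1/K$, then $\eps\le(8N)^{-1/2}$, and Propositions \ref{embed} and \ref{rand} give (c).
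\end{proof}

\section{Implications for the Complexity Bounds of Restarted PDHG}\label{sec:impl}

We recall the two earlier bounds for LPs with unique optima. With optimized step-sizes, Corollary 4.3 of \cite{XFa} bounds the iteration count of restarted PDHG by a logarithmic factor times
\[
\kappa(\sqrt n+1)\Big(\frac{D_d}{\mu_p^2}+\frac{D_p}{\mu_d^2}\Big).
\]
On $\calC$ this is $O(\kappa\sqrt n\,D/\mu^2)$. Theorem 3.1 and Section 5 of \cite{X} give a logarithmic factor times
\[
\kappa\cdot\frac{\|x^\star\|_1+\|s^\star\|_1}{\min\{\mu_p\|c\|,\ \mu_d\|q\|\}}.
\]
After scaling so that $\|c\|=\|q\|$, this is $O(\kappa\sqrt n\,D/\mu)$ on $\calC$. In both cases the logarithmic factor grows like $\ln(1/\eps)$. Theorem \ref{main} shows how far bounds of this kind can be improved.

\begin{corollary}
Suppose that, for all parameters allowed in Theorem \ref{main}, a deterministic method solves $\calC$ to accuracy $\eps$ with
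\[
O\big(\kappa^{a_1}D^{a_2}\mu^{-a_3}(\ln(1/\eps))^{a_4}\big)
\]
products. Then $a_2\ge1$ and $a_3\ge1$. If $a_2=1$ or $a_3=1$, then also $a_1\ge1$ and $a_4\ge1/2$. The exponents $(1,1,1,1/2)$ are attained.
\end{corollary}

\begin{proof}
Take $\bar n\ge K^2$. Let $D\to\infty$ or $\mu\to0$, keeping the other parameters among $\kappa,D,\mu,\eps$ fixed. Eventually $\calT=\kappa D\mu^{-1}\sqrt{\ln(1/\eps)}$, so Theorem \ref{main}(b) gives $a_2,a_3\ge1$. If $a_3=1$, fix $D=2$ and let $\mu\to0$. This gives $\kappa\sqrt{\ln(1/\eps)}=O(\kappa^{a_1}(\ln(1/\eps))^{a_4})$ for all admissible $\kappa$ and $\eps$, so $a_1\ge1$ and $a_4\ge1/2$. If $a_2=1$, fix $\mu=1/10$ and let $D\to\infty$ instead. Attainment is Theorem \ref{main}(a).
\end{proof}

The lower bounds apply to restarted PDHG with any step-size rule, restart rule or preconditioner that is computed from $b$, $c$, the class parameters and counted products. The upper bound uses conjugate gradients in exact arithmetic, and we do not claim that restarted PDHG alone attains it. For randomized methods with $\eps>1/K$, the exact order of the complexity is left open.

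\end{document}
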